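# Complexity of the Capacity of Block-Memoryless Channels with Noisy Causal Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity of approximating the capacity of a block-memoryless channel is determined for the case where the state is a finite Markov chain within each block, the receiver knows the state, and a quantized version of it reaches the transmitter over a fixed memoryless link with rational transition probabilities. If any two rows of the link matrix are equal or have disjoint supports, the capacity can be approximated in randomized polynomial time. For every other link, approximating it to inverse-polynomial accuracy is NEXP-complete, and hence impossible in deterministic polynomial time. For one link with three inputs and two outputs, it is NEXP-complete even to decide whether the feedback is useless or as good as perfect state information, when these two capacities differ by any prescribed constant factor. The results are worst-case statements in which the number of states and the block length are part of the input.

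## I. INTRODUCTION

Starting from the capacity formula of Farmanbar and Khandani [1], this paper asks whether the capacity of a block-memoryless (BM) channel with noisy causal channel side information (CSI) can be evaluated efficiently.

Consider a receiver that observes a fading state, quantizes it, and feeds it back. Over a noiseless link, the CSI at the transmitter (CSIT) is a function of the CSI at the receiver (CSIR), and the capacity is a maximum over input distributions [2], [4]. Over a noisy link, the capacity is a maximum over distributions of Shannon strategies [1], [3], whose number is doubly exponential in the block length. Kramer [5, Remark 19] observed that exponentially many strategies suffice, but that finding them may be a difficult search. It is natural to hope for a simpler characterization, at least for Markov fading and a nearly perfect link.

We show that the boundary between these two cases is also a boundary of computational complexity. For Markov states with perfect CSIR, every fixed link is either equivalent to a noiseless link, or makes approximation to inverse-polynomial accuracy complete for nondeterministic exponential time (NEXP). A binary symmetric link with crossover probability $10^{-9}$ is of the second kind. The resulting lower bound for deterministic algorithms needs no unproved assumption. For one particular link we also rule out approximation within any constant factor. For that link we show that, unless NEXP = MA, polynomial-size encoders can fail to obtain almost all of the gain that the feedback offers.

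Earlier hardness results concern other models. Agarwal [6] proved PSPACE-hardness for Markov channels with noiseless output feedback, and suggested studying noisy feedback. Elkouss and Pérez-García [7] proved that the capacity of finite-state channels is uncomputable. In those constructions the input drives the state. Here the state is independent of the input and known to the receiver, so that the capacity is computable and is easy to evaluate with either perfect CSIT or none. Two-prover games were used in [8] to prove NP-hardness for multiple-access channels. The closest results outside information theory are the NEXP-hardness of exact [9] and approximate [10] decentralized control.

The key idea is that a receiver which cannot see the CSIT is served best by a strategy whose effect is the same for all likely CSIT sequences. This is the consistency requirement of a multi-prover proof system [11]. The verifier in our setting is very weak, however. It is a Markov chain with polynomially many states, and the only randomness it cannot observe is the noise of the given link. The main work is to construct a proof system for such a verifier.

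Upper case letters denote random variables, calligraphic letters denote sets, and $X^n=(X_1,\ldots,X_n)$. Logarithms are to base two, $h$ is the binary entropy function, and $\phi(\beta)=1-h((1+\beta)/2)$. The function $\phi$ is even and convex, and $\beta^2/2\le\phi(\beta)\le\beta^2$.

## II. CHANNEL MODEL

A *link* is a discrete memoryless channel $Q(u|z)$ with finite alphabets $\mathcal Z,\mathcal U$ and rational entries. A *Markov BM channel over $Q$* is specified by a block length $n_0$, a Markov chain on a finite set $\mathcal S$, a quantizer $k:\mathcal S\to\mathcal Z$, and transition probabilities $p(y|x,s)$ on finite alphabets $\mathcal X,\mathcal Y$. Blocks are independent, and within a block

$$
p(s^{n_0},u^{n_0})=p(s_1)\prod_{i=2}^{n_0}p(s_i|s_{i-1})\prod_{i=1}^{n_0}Q(u_i|k(s_i)),\qquad
p(y^{n_0}|x^{n_0},s^{n_0})=\prod_{i=1}^{n_0}p(y_i|x_i,s_i). \tag{1}
$$

The state may contain the position within the block, so time-varying rules are allowed.

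A code of length $n=Jn_0$ sends a uniform message $W$ through inputs $X_i=f_i(W,U^i)$. The decoder observes $(Y^n,S^n)$. By [1, Theorem 1], the capacity is

$$
C=\max_{p(t^{n_0})}\frac1{n_0}I(T^{n_0};Y^{n_0}|S^{n_0}), \tag{2}
$$

where the strategy $T^{n_0}$ is independent of $(S^{n_0},U^{n_0})$, its component $t_i$ maps $\mathcal U^i$ to $\mathcal X$, and $X_i=T_i(U^i)$. We write $C_0$ for the capacity without CSIT and $C_1$ for the capacity with perfect CSIT. Then $C_0\le C\le C_1$.

The *size* $N$ of a channel is $n_0$ plus the number of bits in its tables, all probabilities being rational. A promise problem is NEXP-complete if it can be solved in nondeterministic time $2^{\mathrm{poly}(N)}$ and every language in NEXP reduces to it in polynomial time. By the time hierarchy theorem, there is then a $c>0$ such that every deterministic algorithm for it takes time at least $2^{N^c}$ on infinitely many inputs.

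A link is *unambiguous* if any two of its rows $Q(\cdot|z)$ are equal or have disjoint supports. Otherwise it is *ambiguous*. The link $Q_*$ has inputs $\{0,1,*\}$ and outputs $\{0,1\}$. It delivers $0$ and $1$ correctly, and turns $*$ into a fair bit.

## III. COMPLEXITY OF THE CAPACITY WITH NOISY CSI

When $U_i$ is a function of $S_i$, (2) takes the form known from [2], [4]:

$$
C=\frac1{n_0}\sum_{i=1}^{n_0}\mathbb E\,\max_{p(x)}\sum_s\Pr\{S_i=s|U^i\}\,I(X;Y|S=s). \tag{3}
$$

Indeed, the information in (2) is then at most $\sum_iI(X_i;Y_i|S^{n_0})$, and the law of $X_i$ given $S^{n_0}$ depends only on $U^i$. Equality holds when the values $T_i(u^i)$ are independent. Formula (3) gives polynomial-time approximations of $C_0$ and $C_1$. The situation for other links is as follows.

*Theorem 1:* Fix a link $Q$, and consider Markov BM channels over $Q$.

(a) If $Q$ is unambiguous, a randomized algorithm computes $C$ within $\pm\epsilon$, with probability at least $2/3$, in time polynomial in $N$ and $1/\epsilon$.

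(b) If $Q$ is ambiguous, there is a constant $a$ such that, given a channel and a rational $R$, it is NEXP-complete to distinguish $C\ge R+N^{-a}$ from $C\le R$. This holds with $|\mathcal Y|=2$, the input alphabet being part of the instance.

*Theorem 2:* Fix an integer $K\ge2$. Consider Markov BM channels over $Q_*$ with $|\mathcal Y|=2$ and a suitable fixed input alphabet of size $K^{O(1)}$, which satisfy

$$
n_0C_1=1,\qquad n_0C_0\le1/K.
$$

It is NEXP-complete to distinguish $C=C_1$ from $C=C_0$.

By concavity, a uniform input achieves at least $C_1/|\mathcal X|$. Hence the polynomial relation between $K$ and $|\mathcal X|$ in Theorem 2 is necessary.

Both proofs use the following notion. A *test* of length $L$ consists of a pair $(S^L,U^L)$ as in (1), an answer set $\mathcal A$, and a rule $\pi:\mathcal A\times\mathcal S\to\{0,1\}^d\cup\{\bot\}$. We call $U^L$ the *question*. A *table* is a function $f:\mathcal U^L\to\mathcal A$. Its *outcome* is $\pi(f(U^L),S_L)$, and its *agreement* is

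$$
\operatorname{agr}(f)=\mathbb E\sum_{b\ne\bot}\Pr\{\pi(f(U^L),S_L)=b\,|\,S^L\}^2. \tag{4}
$$

This is the probability that two questions, drawn independently for the same $S^L$, have equal outcomes different from $\bot$. It is the squared collision value of [12]. By convexity, randomized answers do not increase the largest agreement. Over $Q_*$, the question given $S^L$ is uniform on a subcube of $\{0,1\}^L$.

*Lemma 1:* There is a rational $\delta\in(0,1)$ such that, for every language in NEXP, one can map each instance in polynomial time to a test over $Q_*$ with $|\mathcal A|=9$, $d=4$, and the following properties.

1. For a yes-instance, some table has agreement $1$.
2. For a no-instance, every table has agreement at most $1-\delta$.
3. For every instance, $U^L$ is uniform on $\{0,1\}^L$, constant tables have agreement at most $1-\delta$, and each last state admits an answer whose outcome is not $\bot$.

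Lemma 1 is proved in Section IV.

A test over any link defines a channel whose block length is the length of the test. Append independent fair bits $(r_0,r)\in\{0,1\}^{1+d}$ to the last state; the quantizer ignores them. The inputs are pairs $(a,\xi)\in\mathcal A\times\{0,1\}$. All outputs but the last are zero. The last output is

$$
Y=\xi\oplus r_0\oplus\langle r,\pi(a,s)\rangle \tag{5}
$$

if $\pi(a,s)\ne\bot$, and is a fair bit otherwise. Only the last component of a strategy matters, and it consists of a table $f$ and a function $\xi(u^{n_0})$. Put $\beta=\mathbb E[(-1)^Y|S^{n_0}]$. Then

$$
n_0C=\max_{f,\xi}\mathbb E\,\phi(\beta),\qquad \mathbb E_{r_0}\beta=0,\qquad \mathbb E\,\beta^2\le\operatorname{agr}(f). \tag{6}
$$

The upper bound in the first relation follows from $H(Y|S^{n_0})\le1$. It is attained by mixing $(f,\xi)$ and $(f,\xi\oplus1)$ equally. The last relation follows from the orthogonality of the functions $r\mapsto(-1)^{\langle r,b\rangle}$.

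*Proof of Theorem 1:*

For (a), group the letters of $\mathcal Z$ with equal rows into classes. The class of $k(S_i)$ is a function of $U_i$, and $U_i$ can be simulated from that class with independent randomness. This randomness can be included in $T^{n_0}$ without decreasing (2). Hence $C$ is given by (3), with the class in place of $U_i$.

For a sampled state sequence, the posteriors in (3) are obtained by the forward recursion. Each maximum is the capacity of a memoryless channel with output $(S,Y)$, which the Arimoto–Blahut algorithm [13] approximates in polynomial time. By Hoeffding's inequality, $O(\epsilon^{-2}\log^2|\mathcal X|)$ samples suffice.

For membership in NEXP in (b), recall that (2) is attained with at most $(|\mathcal Y||\mathcal S|)^{n_0}$ strategies [5, Theorem 3]. Guess them together with rounded probabilities, and evaluate the information to accuracy $N^{-a}/3$.

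For hardness, take letters $z_0,z_1$ whose rows are distinct and overlap. Then

$$
B=\sum_u\sqrt{Q(u|z_0)Q(u|z_1)}\in(0,1).
$$

Represent the bit $0$ by $m$ copies of $z_0$ followed by $m$ copies of $z_1$, and the bit $1$ by the two halves in reverse order. Let $Q_0,Q_1$ be the laws of the received group of $2m$ letters, and let $Z=\sum\sqrt{Q_0Q_1}=B^{2m}$.

Call a received group a *tie* if its two halves have the same type. The laws $Q_0$ and $Q_1$ coincide on ties. Summing over type classes $\mathcal T$ and using the Cauchy–Schwarz inequality, a tie has probability

$$
\tau=\sum_{\mathcal T}Q^m(\mathcal T|z_0)Q^m(\mathcal T|z_1)\ge\frac{Z}{(m+1)^{|\mathcal U|}}. \tag{7}
$$

We now build a test over $Q$ of length $n_0=2mL$. Its chain runs the chain $S^L$ of Lemma 1 and itself replaces the stars by fair bits, obtaining a string $c\in\{0,1\}^L$. It sends the bits of $c$ in the representation above. It also draws an independent uniform position $i^*$. Its last state records $s=S_L$, the position $i^*$, whether $i^*$ was starred, and the checksum $\sigma(c)=\sum_ii\,c_i$.

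An answer is a tuple $(j,i,a_0,a_1)$ with $0\le j\le L^2$, $1\le i\le L$, and $a_0,a_1\in\mathcal A$. Its outcome is $a_b$, written with four bits, if the following three conditions hold, and is $\bot$ otherwise:

- (i) $\sigma(c)=j+bi$ for some $b\in\{0,1\}$;
- (ii) $\pi(a_b,s)\ne\bot$;
- (iii) if $i=i^*$ and this position was starred, then $\pi(a_0,s)=\pi(a_1,s)$.

Consider the channel (5) of this test.

*Achievability:* For a yes-instance, let $f$ have agreement $1$ in Lemma 1. The transmitter uses threshold decoding with erasures [14]. It decodes a group as $b$ if $Q_b>Z^{-2/3}Q_{1-b}$, and erases it if neither value qualifies. Comparing $Q_b$ with $\sqrt{Q_0Q_1}$ on each event shows that a wrong decision has probability at most $Z^{4/3}$ and an erasure at most $Z^{2/3}$. Thus, except with probability

$$
\epsilon_1=L^2Z^{4/3},
$$

there is no wrong decision and at most one erasure.

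Let $i$ be the erased position, or $i=1$ if there is none. Let $c^0,c^1$ be the decoded string with position $i$ set to $0$ and to $1$. The transmitter answers $(\sigma(c^0),i,f(c^0),f(c^1))$. Conditions (i)–(iii) then hold, and the outcome is $f(c)$, which the receiver knows. For $\epsilon_1\le1/2$, a uniform $\xi$ and Fano's inequality give

$$
n_0C\ge1-h(\epsilon_1). \tag{8}
$$

*Converse:* For a no-instance, take a table for the new test with agreement $1-\epsilon$. For each $c\in\{0,1\}^L$, draw a received sequence given $c$. Let $F(c)$ be the label $a_b$ that (i) selects from the answer to this sequence, or an arbitrary label if (i) fails.

For each edge of the cube $\{0,1\}^L$, also draw a received sequence given one endpoint, conditioned on a tie in the direction of the edge. Its law is the same for both endpoints. Call the answer to it the answer of the edge. All draws are independent.

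In (4), condition the second question on a tie at position $i^*$. This event has probability $\tau$ for every state sequence. Therefore, with probability at least $1-\epsilon/\tau$, the answer of the edge through $c$ in direction $i^*$ has outcome $F(c)$. Fix the draws so that this bound holds. Given $S^L$, call $c$ *good* if this outcome is $F(c)$ for all $L$ values of $i^*$. Then

$$
\Pr\{c\text{ is not good}\}\le L\epsilon/\tau. \tag{9}
$$

If $c$ is good, (ii) gives $\pi(F(c),s)\ne\bot$. Suppose that two good strings $c^0,c^1$ of the subcube differ only in position $i'$. The answer of their edge matches two checksums which differ by $i'$. Hence it has $i=i'$ and $a_b=F(c^b)$. Taking $i^*=i'$ in (iii) gives $\pi(F(c^0),s)=\pi(F(c^1),s)$.

Join two independent points of the subcube by changing one position at a time. Each of the $L+1$ strings on this path is uniform on the subcube. By (9), the table $F$ has agreement at least $1-L(L+1)\epsilon/\tau$ in the test of Lemma 1. It follows that $\epsilon\ge\epsilon_0$, where $\epsilon_0=\delta\tau/(L(L+1))$. By (6),

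$$
n_0C\le1-\epsilon_0. \tag{10}
$$

By (7), $h(\epsilon_1)/\epsilon_0=O(L^4m^{|\mathcal U|+1}B^{2m/3})$. Taking $m$ to be a large constant multiple of $\lceil\log L\rceil$ makes this ratio, and $\epsilon_1$, at most $1/2$. The channel has polynomial size. With $R=(1-\epsilon_0)/n_0$, the gap between (8) and (10) is at least $\epsilon_0/(2n_0)\ge N^{-a}$ per channel use, for a constant $a$. ∎

*Proof of Theorem 2:*

Membership in NEXP follows as before. Let $\mathcal G$ be the test of Lemma 1. Let $\mathcal G'$ run $\mathcal G$ with probability $1/2$, and otherwise send only stars and give every answer the outcome $0$. Run $\kappa$ independent copies of $\mathcal G'$ in succession, retaining their last states. An answer now lies in $\mathcal A^\kappa$. Its outcome is the list of the $\kappa$ outcomes, or $\bot$ if any of them is $\bot$.

Form the channel (5), and add two *safe* inputs $(\circ,\xi)$. For these, the last output equals $\xi$ with probability $(1+\gamma)/2$, where $\gamma=1/K$. Put $\lambda=1-\delta^2/32$, and choose $\kappa=O(\log K)$ so that $2\lambda^\kappa\le\phi(\gamma)$. Then $|\mathcal X|=2(9^\kappa+1)=K^{O(1)}$, and the channel has polynomial size.

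*Achievability:* The safe inputs give $n_0C_0\ge\phi(\gamma)$. Property 3 gives $n_0C_1=1$. For a yes-instance, using a table of agreement $1$ in each copy gives $|\beta|=1$, so that $C=C_1$.

*Converse:* Consider a no-instance. We first bound the agreement of tables that answer only some questions. The argument is that of Dinur and Steurer for expanding games [12]; uninformative questions were used earlier in [15].

For a function $F(u,a)\ge0$, put $w(u)=\sum_aF(u,a)$ and

$$
(\mathcal GF)(S^L,b)=\mathbb E\Big[\sum_{a:\,\pi(a,S_L)=b}F(U^L,a)\,\Big|\,S^L\Big],\qquad
\|\mathcal GF\|^2=\mathbb E\sum_{b\ne\bot}(\mathcal GF)^2 .
$$

Jensen's inequality gives $\|\mathcal GF\|^2\le\mathbb Ew^2$. Normalize so that $\mathbb Ew^2=1$, and let $\bar w=\mathbb Ew$. Write $F=wf$, where $f$ is a randomized table. Since $F\le\bar wf+|w-\bar w|f$,

$$
\|\mathcal GF\|\le\sqrt{1-\delta}+\sqrt{1-\bar w^2},\qquad
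\|\mathcal G'F\|^2=\tfrac12\|\mathcal GF\|^2+\tfrac12\bar w^2 ,
$$

where the second relation uses the uniformity of $U^L$. If $1-\bar w^2\ge\delta^2/16$, then $\|\mathcal G'F\|^2\le\lambda$. Otherwise $\|\mathcal GF\|\le1-\delta/4$, and the same conclusion holds. Thus

$$
\|\mathcal G'F\|^2\le\lambda\,\mathbb Ew^2\quad\text{for all }F\ge0. \tag{11}
$$

The constants in (11) multiply over independent tests $\mathcal G_1,\mathcal G_2$. To see this, apply $\mathcal G_2$ to the second question and answer, and use (11) for $\mathcal G_1$ for each fixed second state sequence and outcome. This gives

$$
\|(\mathcal G_1\otimes\mathcal G_2)F\|^2\le\lambda_1\,\mathbb E_{u_1}\Big\|\mathcal G_2\sum_{a_1}F(u_1,a_1;\cdot,\cdot)\Big\|^2\le\lambda_1\lambda_2\,\mathbb Ew^2 .
$$

Now let a strategy $(f,\xi)$ use a non-safe input with probability $\mu$, and count the safe answer as $\bot$ in (4). Taking $F$ to be the indicator of its non-safe answers, we obtain

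$$
\operatorname{agr}(f)\le\lambda^\kappa\mu. \tag{12}
$$

Write $\beta=\gamma\alpha+\beta'$, where the two terms come from safe and non-safe inputs. Then $\alpha$ does not depend on $(r_0,r)$, $\mathbb E|\alpha|\le1-\mu$, and $\beta'$ satisfies the last two relations in (6). We have

$$
\begin{aligned}
\mathbb E\,\phi(\beta)&\le\mathbb E\big[\phi(\gamma\alpha)+\phi'(\gamma\alpha)\beta'+2\beta'^2\big]&&(13)\\
&\le\phi(\gamma)+2\operatorname{agr}(f)-\mu\phi(\gamma)&&(14)\\
&\le\phi(\gamma).&&(15)
\end{aligned}
$$

Here (13) holds because $\phi(x+y)-\phi(x)-\phi'(x)y$ is a binary divergence, which by the chi-square bound is at most $y^2\log e/(1-x^2)\le2y^2$ for $|x|\le1/2$. Step (14) follows from (6) and $\phi(\gamma\alpha)\le|\alpha|\phi(\gamma)$. Step (15) follows from (12). Hence $C=C_0$.

Finally, by property 3, constant strategies satisfy (12) for every instance. Thus $n_0C_0=\phi(\gamma)\le1/K$ for yes-instances as well. ∎

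Theorem 2 also limits coding, whatever the complexity of the decoder. Recall that the Merlin–Arthur class satisfies MA $\subseteq$ PSPACE $\subseteq$ NEXP.

*Corollary 1:* Suppose that NEXP $\ne$ MA, and fix integers $K\ge2$ and $a\ge1$. There are infinitely many Markov BM channels over $Q_*$ with $C=C_1=1/n_0\ge KC_0$ on which every code whose encoder is a Boolean circuit of size at most $N^a$ satisfies

$$
\tfrac1nI(W;Y^n,S^n)\le C_0+N^{-a}.
$$

*Proof:* Suppose that all but finitely many of the channels obtained from yes-instances have a code violating the bound. The converse in [1, (13)–(17)] bounds $I(W;Y^n,S^n)$ by a sum over blocks, in which the message and the CSIT of earlier blocks act as a strategy. Fixing these variables in a suitable block gives a polynomial-size circuit for a strategy with $\mathbb E\phi(\beta)>\phi(\gamma)+N^{-a}$.

By (14), this strategy has $2\operatorname{agr}(f)-\mu\phi(\gamma)>N^{-a}$. For a no-instance, (12) makes this quantity nonpositive for every strategy. Given a circuit, the quantity can be estimated within $N^{-a}/3$ by sampling. This is an MA protocol for an arbitrary language in NEXP. ∎

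## IV. CONSTRUCTION OF THE TEST

This section proves Lemma 1. Its symbols are local, and "polynomial size" refers to the length of the instance. We use three known results.

*Fact 1 (tiling, [16, Sec. 6.1]):* For each language in NEXP there is a finite tile set $\mathcal D$, with horizontal and vertical compatibility relations, as follows. From an instance one can compute in polynomial time an integer $e$, in unary, and tiles $\tau_1,\ldots,\tau_M$. The instance is a yes-instance exactly when the $2^e\times2^e$ torus has a tiling whose first row begins with these tiles.

*Fact 2 (low-degree test, [17]):* There are constants $\alpha_0,\zeta_0>0$ as follows. Let $\mathbb F$ be a finite field with $|\mathbb F|\ge\alpha_0D^3$, let $g:\mathbb F^j\to\mathbb F$, and let $\zeta\le\zeta_0$. Suppose that, for uniform $a,b\in\mathbb F^j$, the function $s\mapsto g(a+sb)$ has expected relative distance at most $\zeta$ from the polynomials of degree at most $D$. Then $g$ is within relative distance $2\zeta$ of a polynomial of total degree at most $D$.

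*Fact 3 (proofs of proximity, [18], [19]):* For each $\theta>0$ there is a $\rho\in(0,1]$ such that a Boolean circuit can be converted in polynomial time to a 3-CNF formula on its inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. Every assignment violating less than a fraction $\rho$ of the clauses has its input part within relative distance $\theta$ of an accepted input.

By repeating clauses and halving $\rho$, we may assume that the number of clauses is a power of two. Fix a rational $\theta\le\min(\zeta_0/69,1/2000)$ and a corresponding rational $\rho$.

### A. An Algebraic Form of Tiling

Put $m=4e$, $D=(2|\mathcal D|+1)m$, and $m'=2+(M+4)m$. Let $\mathbb F$ be the field whose size $q$ is the least power of two exceeding

$$
\max\big(\alpha_0D^3,\ 1/\theta,\ 2m',\ 2m+4|\mathcal D|D\big).
$$

Identify the tiles with elements of $\mathbb F$, and regard $p=(p',p'')\in\{0,1\}^m$ as a pair of cells. Let $G(p')$ and $G'(p'')$ be two assignments of field elements to cells. They form one valid tiling exactly when the following $M+4$ conditions hold for every $p$:

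- $G(p')$ is a tile;
- $G(p')=G'(p'')$ if $p'=p''$;
- the two tiles are compatible if $p''$ is the right neighbor of $p'$, and likewise if it is the upper neighbor;
- $G(p')=\tau_j$ if $p'$ is the $j$th cell of the first row, for $1\le j\le M$.

After splitting by the length of the carry, the indicator of each premise is a sum of at most $e+1$ products of at most $m$ affine factors. Each conclusion is the vanishing of a polynomial in $(G,G')$ of degree at most $2|\mathcal D|$. Multiplying these gives efficiently evaluable polynomials $\Psi_s(p,G,G')$ whose vanishing on $\{0,1\}^m$ expresses the conditions.

As in [20], we certify this vanishing by identities

$$
\Psi_s(p,G,G')=\sum_{i=1}^mp_i(p_i-1)R_{s,i},\qquad s=1,\ldots,M+4. \tag{16}
$$

Polynomials $G(p')$, $G'(p'')$, $R_{s,i}(p)$ satisfying (16) yield a tiling. Conversely, the multilinear extension of a tiling, followed by division, gives such polynomials of degree at most $D$. Write $P=(G,G',(R_{s,i}))$ for this vector of $m'$ polynomials.

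### B. A Test Whose Questions Range over Cosets

Call a word $w=(p_t,v_t)_{t\in\mathbb F}$, with $p_t\in\mathbb F^m$ and $v_t\in\mathbb F^{m'}$, *admissible* if $v_t$ is a polynomial in $t$ of degree at most $D$ and the values $(p_t,v_t)$ satisfy (16) for each $t$. Define its four *parts* by $w_{t,0}=p_t$, $w_{t,1}=v_t$, and by letting $w_{t,2},w_{t,3}$ be the first two components of $v_t$.

For a vector $y$ of length at most $q/2$ and for $j=(j_1,j_2)\in\mathbb F^2$, let

$$
E_j(y)=\operatorname{Tr}\Big(j_2\sum_iy_i\,j_1^{\,i}\Big)\in\{0,1\}. \tag{17}
$$

Distinct vectors of the same length give different bits for at least a quarter of all $j$. Encode $w$ by the bits $E_j(w_{t,\sigma})$, indexed by $(t,\sigma,j)$. Since (17) is linear over $\mathbb F_2$, a polynomial-size circuit recognizes the encodings of admissible words. Let $\Phi$ be its formula from Fact 3.

A question consists of a line $\ell=((x_i,d_i))_{i=1}^m\in(\mathbb F^2)^m$ and a *tail*, which is a clause or a variable of $\Phi$. Write $\ell(t)=x+td$. An answer is a bit, or one of the seven satisfying patterns of truth values for three literals.

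The test first draws a *header*, which names one of the checks below and its parameters. It then draws sets $B_1,\ldots,B_m\subseteq\mathbb F^2$, independently given the header. The header specifies a set $B_{m+1}$ of one or two tails. The question is uniform on the box $B=\prod_iB_i$, and agreement is defined by two independent questions for the same header and box.

1. *Format check* (probability $1/4$). Draw a uniform clause, and one of its three slots with probabilities $1/2,1/4,1/4$. Let $\nu$ be the variable in that slot. A fair coin in the header selects the clause or $\nu$ as the only tail. Each $B_i$, $i\le m$, is a uniform singleton. The outcome is $0$ if a clause gets a pattern or a variable gets a bit, and $\bot$ otherwise.

2. *Clause check* (probability $1/4$). Proceed in the same way, but let $B_{m+1}$ contain both the clause and $\nu$. The outcome of a bit is that bit. The outcome of a pattern is the value that its selected slot assigns to $\nu$.

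3. *Check of part $\sigma$* (probability $1/8$ for each $\sigma$). Draw $t$ and $j$ uniformly. The tail is the variable $(t,\sigma,j)$. Let $I_0=I_1=\{1,\ldots,m\}$, and let $I_2,I_3$ be the first and second halves of this set. For $i\in I_\sigma$, draw $p_i$ uniformly and let $B_i=\{(x_i,d_i):x_i+td_i=p_i\}$. For other $i$, let $B_i=\mathbb F^2$. A pattern has outcome $\bot$. A bit is its own outcome, except that for $\sigma=0$ the outcome is $\bot$ unless the bit equals $E_j(p)$.

Given any header, $\ell$ is uniform. The rule depends only on the header and on the running sum in (17).

*Completeness:* For a yes-instance, the word $(\ell(t),P(\ell(t)))_t$ is admissible for each $\ell$. Answer according to a satisfying extension of its encoding. This table has agreement $1$.

*Soundness:* Suppose that a table has agreement at least $1-\delta_0$, where $\delta_0=\rho\theta/64$. Let $A_\ell$ be the assignment formed by its answers to the variables on line $\ell$, with patterns replaced by $0$.

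Call a triple (line, clause, slot) bad if one of its two answers has the wrong format or the two answers disagree. The first two checks show that a triple is bad with probability at most $8\delta_0+8\delta_0$. A clause violated by $A_\ell$ has a bad slot. Hence the mean fraction of violated clauses is at most $64\delta_0=\rho\theta$.

By Markov's inequality and Fact 3, for all but a fraction $\theta$ of the lines, the input part of $A_\ell$ is $\theta$-close to the encoding of an admissible word $w^\ell$. Assign arbitrary admissible words to the remaining lines. The mean distance is then at most $2\theta$, and at most $8\theta$ on each of the four parts. The check of each part fails with probability at most $8\delta_0\le\theta$. Using the distance of (17), we obtain

$$
\Pr\{p^\ell_t\ne\ell(t)\}\le36\theta,\qquad
\Pr\{w^\ell_{t,\sigma}\ne w^{\ell'}_{t,\sigma}\}\le68\theta\quad(\sigma=1,2,3), \tag{18}
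$$

where $\ell,\ell'$ are the two lines drawn in the check of part $\sigma$.

Let $g(t,p)$ be a most likely value of $v^\ell_t$ given $\ell(t)=p$. By (18), $\Pr\{v^\ell_t\ne g(t,\ell(t))\}\le68\theta$. Except with probability $1/q$, a random line in $\mathbb F^{m+1}$ is a reparametrization of $t\mapsto(t,\ell(t))$ with $\ell$ uniform. Therefore Fact 2 applies, with $\zeta=69\theta$, to $\langle y,g\rangle$ for each $y\in\mathbb F^{m'}$. It gives a polynomial $P_y$ within distance $2\zeta$.

Distinct polynomials of degree at most $D$ have distance greater than $1/2>6\zeta$. Hence $P_y$ is linear in $y$, say $P_y=\langle y,P\rangle$. Averaging over $y$ gives $(1-1/q)\Pr\{g\ne P\}\le2\zeta$, so $\Pr\{g\ne P\}\le276\theta$. Altogether,

$$
\Pr\big\{(p^\ell_t,v^\ell_t)\ne\big(\ell(t),P(t,\ell(t))\big)\big\}\le380\theta. \tag{19}
$$

Thus $P(t,p)$ satisfies (16) at more than half of all points. The identities have degree less than $q/2$, so they hold identically by the Schwartz–Zippel lemma. By (18) with $\sigma=2$ and (19), resampling $p''$ changes $G(t,p',p'')$ with probability at most $828\theta<1/2$. By the same lemma, $G$ does not depend on $p''$. Likewise, $G'$ does not depend on $p'$. Setting $t=0$ yields a tiling.

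We make one final adjustment. The probability of each tail is a multiple of $2^{-b}$, for some $b$ with $2^b$ of polynomial size. Partition $\mathbb F_2^b$ into sets of *names* for the tails, in proportion to these probabilities. Let the header draw an independent uniform name for each of its tails, and use the names in the questions.

Completeness is unchanged. Choosing one random name for every tail turns a new table into an old one with the same expected agreement, so soundness is unchanged too. The question is now uniform on a space $\Omega=\prod_{i=1}^{m+1}\Omega_i$, where each $\Omega_i$ is an $\mathbb F_2$-space of polynomial size. Each $B_i$ is a coset of a subspace $V_i\subseteq\Omega_i$ determined by the header.

### C. From Cosets to Subcubes

The link $Q_*$ can randomize only individual bits. We therefore use a redundant binary representation of the question, and check that the table does not depend on the choice of representation.

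For each $\Omega_i$, list a sequence of ordered bases, called *rows*. Each row is obtained from the preceding one by adding one entry to another, and every nonzero vector occurs in some row. At most $|\Omega_i|\dim\Omega_i$ rows are needed. Associate a *logical bit* $c_j$ with every entry $\omega_j$ of every row, and put $\Lambda c=\sum_jc_j\omega_j\in\Omega$.

An entry outside a first row is, by construction, the sum of one or two entries of the preceding row. Call these two or three positions a *group*. The indicator vectors $1_\Gamma$ of the groups lie in $\ker\Lambda$. They span it, since they reduce any $c$ to a vector supported on the first rows. Each position belongs to at most three groups, so a group meets at most six others. Color the groups with seven colors so that groups of one color are disjoint.

The new question has one *selector bit* $s_\Gamma$ for each group. For each position $j$, it also has at most eight *register bits*, indexed by the possible values of the selectors of the groups containing $j$. The register indexed by their actual values is *active*, and its content is $c_j$. The question represents $\Lambda c$. For a uniform question, the logical bits $c$, the selectors $s$, and the inactive registers are independent and uniform.

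The new test chooses uniformly among sixteen checks. Each draws a string, and then replaces some of its bits by stars.

1. *Main check.* Draw a header and a box $B$ as in Section IV-B, and a uniform string with $\Lambda c\in B$. Star the active register of each position $j$ with $\omega_j\in\prod_iV_i$. Use the rule of Section IV-B.

2. *Register check.* Draw a uniform string and star all inactive registers. The outcome is the answer itself.

3. *Selector checks*, one for each color and each $b\in\{0,1\}$. Draw a uniform string. Call a group $\Gamma$ of that color *ready* if flipping $s_\Gamma$ would add $b$ to $c_j$ for all $j\in\Gamma$. Star the selectors of the ready groups. The outcome is the answer itself.

In the main check, two questions represent independent uniform elements of $B$, and each question is uniform among the strings with $\Lambda c\in B$. In a selector check, flipping selectors of the chosen color does not affect readiness. Hence the subcubes of that check partition the cube, as do those of the register check. The question is therefore uniform in each of the sixteen checks.

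These checks can be run by a Markov chain with polynomially many states. Emit the bits one space $\Omega_i$ at a time and row by row, placing the selectors between the rows that they join. Draw the bits two rows ahead of emission. The state holds the clock, the header, the running sum in (17), a constant number of rows, the current $B_i$, and the partial sum of $\Lambda c$ in $\Omega_i$. In the main check, the logical bits of the last row of $\Omega_i$ are drawn so that this sum is uniform on $B_i$, which is possible because the row is a basis. All these items have logarithmic length.

*Completeness:* If $f$ has agreement $1$ in Section IV-B, then $f(\Lambda c)$ has agreement $1$ here, because the register and selector checks preserve $\Lambda c$.

*Soundness:* Let a table $f$ have agreement $1-\epsilon$, so that each check fails with probability at most $16\epsilon$. Identify the answers with the unit vectors of $\mathbb R^{\mathcal A}$, and use $L^2$ norms for the uniform measure. Put

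$$
g=\mathbb E[f\,|\,c,s],\qquad F=\mathbb E[f\,|\,\Lambda c].
$$

The failure probability of the register check equals $\|f-g\|^2$, so $\|f-g\|^2\le16\epsilon$.

In a selector check, the groups of the chosen color are ready independently of one another and of $(c,s)$, with probabilities $2^{-|\Gamma|}$. The two questions therefore satisfy

$$
(c',s')=(c,s)+\Delta,\qquad \Delta=\sum_\Gamma\xi_\Gamma\,(b\,1_\Gamma,\ e_\Gamma).
$$

Here $e_\Gamma$ is the unit vector of the selector, and the $\xi_\Gamma$ are Bernoulli variables with means in $[1/16,1/2]$, independent of one another and of $(c,s)$. By the triangle inequality and Parseval's identity,

$$
\sum_\chi2\big(1-\mathbb E\chi(\Delta)\big)\|\hat g(\chi)\|^2=\mathbb E\|g(c',s')-g(c,s)\|^2\le\big(\sqrt{32\epsilon}+2\sqrt{16\epsilon}\big)^2\le196\epsilon. \tag{20}
$$

If a character $\chi$ is nontrivial on one of the vectors $(b1_\Gamma,e_\Gamma)$ of this check, then $\mathbb E\chi(\Delta)\le7/8$. By (20), such characters carry weight at most $784\epsilon$.

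The vectors of the fourteen selector checks together span $\{(c,s):\Lambda c=0\}$. The characters trivial on this subspace are exactly those retained in $F$. Hence

$$
\|f-F\|^2=\|f-g\|^2+\|g-F\|^2\le16\epsilon+14\cdot784\epsilon\le11000\epsilon. \tag{21}
$$

The function $F$ is a randomized table for the test of Section IV-B. The left side of (21) equals $1-\mathbb E\langle f,F\rangle$, the probability that an answer drawn from $F$ differs from the answer of $f$. Replacing both answers in the main check by independent draws from $F$ shows that $F$ has agreement at least $1-22016\epsilon$. Put $\delta=\delta_0/23000$. If $\epsilon\le\delta$, the instance is therefore a yes-instance.

This proves properties 1 and 2 of Lemma 1. For property 3, uniformity was shown above. A constant table fails half of the format checks, which happens with overall probability $1/128>\delta$. Every check admits an answer with outcome different from $\bot$, and all outcomes can be written with four bits. ∎

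## V. CONCLUSION

We classified all fixed rational feedback links by the complexity of the capacity of Markov BM channels with perfect CSIR. Unambiguous links permit approximation in randomized polynomial time. For every other link, approximation to inverse-polynomial accuracy is NEXP-complete, so no reformulation of the strategy formula of [1] can be evaluated in deterministic polynomial time. Excluding randomized polynomial time requires the assumption BPP $\ne$ NEXP. For the link $Q_*$, even deciding between useless and perfect feedback is NEXP-complete.

The channels constructed here carry at most one bit per block, so the constant gap in Theorem 2 is multiplicative. We leave open whether NEXP-hardness holds for a constant additive gap, and whether it holds for a constant factor over the binary symmetric link.

## REFERENCES

[1] H. Farmanbar and A. K. Khandani, "Capacity of block-memoryless channels with causal channel side information," arXiv:0806.1062, 2008.

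[2] A. J. Goldsmith and M. Médard, "Capacity of time-varying channels with causal channel side information," *IEEE Trans. Inform. Theory*, vol. 53, no. 3, 2007.

[3] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Develop.*, vol. 2, 1958.

[4] G. Caire and S. Shamai, "On the capacity of some channels with channel state information," *IEEE Trans. Inform. Theory*, vol. 45, no. 6, 1999.

[5] G. Kramer, "Information networks with in-block memory," *IEEE Trans. Inform. Theory*, vol. 60, no. 4, 2014.

[6] M. Agarwal, "PSPACE hardness of approximating the capacity of Markoff channels with noiseless feedback," arXiv:1703.08625, 2017.

[7] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Commun.*, vol. 9, 2018.

[8] F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, "Playing games with multiple access channels," *Nature Commun.*, vol. 11, 2020.

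[9] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein, "The complexity of decentralized control of Markov decision processes," *Math. Oper. Res.*, vol. 27, no. 4, 2002.

[10] Z. Rabinovich, C. V. Goldman, and J. S. Rosenschein, "The complexity of multiagent systems: The price of silence," in *Proc. AAMAS*, 2003.

[11] L. Babai, L. Fortnow, and C. Lund, "Non-deterministic exponential time has two-prover interactive protocols," *Comput. Complexity*, vol. 1, 1991.

[12] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. ACM STOC*, 2014.

[13] S. Arimoto, "An algorithm for computing the capacity of arbitrary discrete memoryless channels," *IEEE Trans. Inform. Theory*, vol. 18, no. 1, 1972.

[14] G. D. Forney, "Exponential error bounds for erasure, list, and decision feedback schemes," *IEEE Trans. Inform. Theory*, vol. 14, no. 2, 1968.

[15] U. Feige and J. Kilian, "Two-prover protocols—low error at affordable rates," *SIAM J. Comput.*, vol. 30, no. 1, 2000.

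[16] E. Börger, E. Grädel, and Y. Gurevich, *The Classical Decision Problem*. Springer, 1997.

[17] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, no. 3, 1998.

[18] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan, "Robust PCPs of proximity, shorter PCPs, and applications to coding," *SIAM J. Comput.*, vol. 36, no. 4, 2006.

[19] I. Dinur and O. Reingold, "Assignment testers: Towards a combinatorial proof of the PCP theorem," *SIAM J. Comput.*, vol. 36, no. 4, 2006.

[20] E. Ben-Sasson and M. Sudan, "Short PCPs with polylog query complexity," *SIAM J. Comput.*, vol. 38, no. 2, 2008.
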